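\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\FK}{Ferguson \& Klass}

\title{A Ferguson \& Klass algorithm for many functionals\\ of a completely random measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \FK{} algorithm simulates a completely random measure (CRM) by keeping its largest jumps. We ask how many atoms must be drawn from the base measure to sample $d$ linear functionals of a homogeneous CRM jointly. We assume that the jump sizes obey a scaling bound of index $\alpha<2$, and that the vector of integrands has norm $O(\sqrt d)$ and second moment matrix within a factor two of the identity. For a positive CRM with nonincreasing L\'evy density and known first moment, we reach total variation error $\epsilon$ with $O(d\log^{3/(2-\alpha)}(d/\epsilon))$ atoms on average. Plain truncation of a stable CRM can need a power of $d$ larger than one even for $\epsilon=1/2$. Under the same assumptions we sample exactly with $d^{2/(2-\min(\alpha,1))}$ atoms, up to logarithms. When the jumps carry Gaussian marks, as for symmetric stable vectors, we sample exactly with $O(d\log d)$ atoms, and this order is optimal in the worst case. The samplers use a polynomial expected number of real operations. For stable jumps, no fixed number of known moments lowers the worst-case count below order $d$. Without moments, exact sampling of a positive stable CRM needs order $d^{1+\alpha/2}$ atoms or more in the worst case.
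\end{abstract}

\section{Introduction}

Many Bayesian nonparametric priors are transformations of a completely random measure (CRM) $\tilde\mu=\sum_{i\ge1}J_i\delta_{Z_i}$. A model usually sees $\tilde\mu$ through a long but finite list of integrals: the values of a kernel mixture on a grid, the coefficients of a random function in a basis, the total mass needed for normalization. Simulating the model then means simulating the vector $\tilde\mu(f)=\sum_iJ_if(Z_i)$ for some $f$ with values in $\R^d$. The series of \citet{FK72} lists the jumps in decreasing order, and in practice it is cut after $M$ terms.

\citet{AP17} choose $M$ by comparing the moments of the simulated total mass with the true ones. Their aim is a sample that is valid whatever transformation is applied to it later, and they point out that their criterion does not by itself bound the error after a transformation. A total variation bound for $\tilde\mu(f)$ does. This suggests a question about the two resources that their algorithm uses. \emph{Given a few exact moments, how many atoms are needed to sample $\tilde\mu(f)$, in total variation or exactly?}

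Earlier work falls into three groups. The first bounds the error that a truncation, or another finite approximation, induces on the observations \citep{CHHB19,LMC19,NHMMB20}. The second replaces the small jumps by a variable with the same low order moments \citep{AR01,CR07,Tankov10,Chi14}. The third gives exact samplers. In dimension one these include the characteristic function method of \citet{Dev81}, the sampler of \citet{GHW02} for Dirichlet means, and the algorithms of \citet{Chi12}, \citet{DLQ20} and \citet{GLM23} for classes of subordinators. In higher dimension one reduces to the scalar case when the jumps have finitely many directions \citep{MN94,GZ23}. For general directions the usual methods discretize them or truncate the series; see \citet{Tab26} for a recent account of the stable case. We know of no published exact sampler whose cost is polynomial in $d$ for a general base measure.

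Our idea is to represent the infinitely many discarded jumps by a few new atoms. Once centered, their sum has characteristic function $\exp\{\E\psi(\theta\cdot f(Z))\}$ for a scalar L\'evy exponent $\psi$. If $\nu$ is Poisson with mean $n$ and $f_1,f_2,\ldots$ are independent copies of $f(Z)$, then
\begin{equation}\label{eq:idea}
\exp\{\E\psi(\theta\cdot f(Z))\}=\E\prod_{i\le\nu}\Big(1+\frac{\psi(\theta\cdot f_i)}{n}\Big).
\end{equation}
The factors on the right are not characteristic functions. Each becomes one when multiplied by $\exp\{-w^2(\theta\cdot f_i)^2/2\}$, with $w^2$ of order $1/n$. The retained jumps contain a Gaussian, or nearly Gaussian, summand from which this variance can be borrowed. Atom $i$ takes only the rank one matrix $w^2f_if_i^\top$ from its covariance, so $n$ need only be large enough for $\sum_if_if_i^\top$ to concentrate. This is the source of the order $d\log d$. A positive CRM has no exactly Gaussian summand in general, and we obtain exactness for it from a compactly supported substitute.

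Several ingredients are classical. Identity \eqref{eq:idea} is the uniformization of \citet{Jen53}, applied to an unbounded generator; it also underlies the Poisson estimator of \citet{BPRF06}. Extracting a smooth component by a randomized test is splitting in the sense of \citet{Num78}. Completing a covariance matrix by an independent Gaussian vector is used for lattice sampling by \citet{Pei10}, and the same matrix concentration governs the sample size in \citet{CDL13}.

Section~\ref{sec:crm} sets out the assumptions and the algorithm. Section~\ref{sec:app} applies it to CRMs with Gaussian marks (Theorem~\ref{thm:gauss}) and to positive CRMs (Theorem~\ref{thm:pos}), gives lower bounds (Theorem~\ref{thm:lower}), and discusses normalized and posterior measures. The main proofs are in the Appendix.

\section{Completely random measures}\label{sec:crm}

\subsection{Definition and assumptions}

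Let $\xi_1<\xi_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $Z_1,Z_2,\ldots$ be i.i.d.\ from a probability measure $P^*$ on a space $\X$. We consider homogeneous CRMs
\[
\tilde\mu=\sum_{i\ge1}J(\xi_i)\,\zeta_i\,\delta_{Z_i},
\]
where $J:(0,\infty)\to(0,\infty)$ is nonincreasing and the three sequences are independent. There are two cases.
\begin{itemize}
\item In the \emph{positive case}, $\zeta_i=1$ and $J=N^{-1}$, where $N(v)=\int_v^\infty\rho(u)\,\dd u$. The L\'evy density $\rho$ is assumed nonincreasing, with $N(0+)=\infty$.
\item In the \emph{Gaussian case}, the marks $\zeta_i$ are i.i.d.\ standard normal. These are the signed measures of type G \citep{Ros91}.
\end{itemize}
In both cases we assume that, for some $\alpha\in(0,2)$ and $C_0\ge1$,
\begin{equation}\label{eq:S}
J(\lambda\xi)\le C_0\lambda^{-1/\alpha}J(\xi)\qquad\text{for all }\lambda,\xi\ge1.\tag{S}
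\end{equation}
This holds if $N(v)\sim cv^{-\alpha}$ as $v\to0$. It holds for every $\alpha$ if $N(v)=c\log(1/v)+O(1)$.

\begin{example}\label{ex:pos}
The generalized gamma CRM of \citet{Brix99} has $\rho(v)\propto v^{-1-\gamma}\e^{-\theta v}$. It satisfies \eqref{eq:S} with $\alpha=\gamma$ if $\gamma>0$, and with any $\alpha$ if $\gamma=0$. The stable-beta process of \citet{TG09} has $\rho(v)\propto v^{-1-\sigma}(1-v)^{c+\sigma-1}$ on $(0,1)$, and the same holds with $\sigma$ in place of $\gamma$. Its density is nonincreasing if $c+\sigma\ge1$. Otherwise it exceeds a nonincreasing density by an integrable function, whose finitely many jumps can be drawn directly.
\end{example}

\begin{example}
Take Gaussian marks and let the $J(\xi_i)^2$ be the jumps of a generalized gamma CRM. This gives the symmetric gamma, normal inverse Gaussian and symmetric stable random measures.
\end{example}

\subsection{Functionals, moments and atoms}

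Let $f:\X\to\R^d$. We also write $f$ for the random vector $f(Z)$, $Z\sim P^*$, and assume that for some $B\ge2$
\begin{equation}\label{eq:B}
|f|\le B,\qquad \tfrac12I\preceq\E ff^\top\preceq2I.\tag{B}
\end{equation}
Taking traces gives $d\le2B^2$. Any bounded $f$ with known nonsingular second moment matrix $\Sigma$ is brought to this form by a linear map. Then $B^2$ is essentially the supremum of $f^\top\Sigma^{-1}f$. It is of order $d$ for the indicators of a partition into equiprobable sets, and for the trigonometric basis when $P^*$ is uniform.

For $t\ge0$ and $\xi\ge1$, let $\Lambda_{t,\xi}$ be the law on $\R^d$ with characteristic exponent
\begin{equation}\label{eq:exponent}
\Psi_{t,\xi}(\theta)=t\int_\xi^\infty\E\big[\e^{\ii J(u)\zeta\,\theta\cdot f}-1-\ii J(u)\zeta\,\theta\cdot f\big]\,\dd u .
\end{equation}
The integral converges by \eqref{eq:S}. This is the law of the centered remainder of the series beyond $\xi$, when the Poisson process has rate $t$. Our target is
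\[
X=\sum_{\xi_i\le1}J(\xi_i)\zeta_if(Z_i)+R,\qquad R\sim\Lambda_{1,1}\text{ independent}.
\]
If $\int_1^\infty J<\infty$, then $\tilde\mu(f)=X+\E\zeta\,\E f\int_1^\infty J$. Otherwise $X$ is the usual compensated version of the integral. In the positive case with $J(\xi)=\xi^{-1/\alpha}$, one obtains every full-dimensional $\alpha$-stable law on $\R^d$, up to an affine map. Gaussian marks give every symmetric one.

\begin{definition}
A \emph{sampler} is given $d,B,\alpha,C_0$. At unit cost it may draw uniform variables, use real arithmetic with elementary functions and integer parts, and evaluate $J$. In the positive case it may also evaluate $\rho$ and integrals of $J$ over intervals. It learns about the law of $f$ only from the moments that it is explicitly given, and from independent copies of $f$, called \emph{atoms}. We write $M$ for the number of atoms drawn. The sampler is \emph{$\epsilon$-accurate} if, for every law of $f$ satisfying \eqref{eq:B}, it stops almost surely and its output is within total variation distance $\epsilon$ of the target. It is \emph{exact} if it is $0$-accurate.
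\end{definition}

\subsection{\FK{} algorithm}

The \FK{} algorithm returns the first $M$ terms of the series. In the power law case the truncation level has to grow faster than $d$.

\begin{prop}\label{prop:FK}
Consider the positive case with $J(\xi)=\xi^{-1/\alpha}$ and $\alpha<1$. Let $f$ be uniform on $\{\sqrt d\,e_1,\ldots,\sqrt d\,e_d\}$, where the $e_j$ are the coordinate vectors. If the sum of the first $M$ terms is within total variation distance $1/2$ of $\tilde\mu(f)$ and $d$ is large enough, then $M\ge c_\alpha d^{1+\alpha/(2-2\alpha)}$, with $c_\alpha>0$.
\end{prop}

To describe the modified algorithm we use the following language. A \emph{state} is a probability law on $\R^d$, stored through finitely many parameters. A random move from one state to another is \emph{valid} if the expectation of the new state equals the old state. For instance, from $\delta_y*\Lambda_{t,\xi}$ we may run the \FK{} algorithm at rate $t$ on $(\xi,\xi']$. We add the resulting terms to $y$, subtract their mean $t\,\E\zeta\,\E f\int_\xi^{\xi'}J$, and replace $\xi$ by $\xi'$. This is the only place where a moment of $f$ will be used.

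Suppose that we start from the law of $X$, make valid moves, and return $y$ on reaching a state $\delta_y$. After any fixed number of moves, the law of $X$ dominates the sub-probability law of the output so far. So if a state $\delta_y$ is reached with probability at least $1-\epsilon$, the total variation error is at most $\epsilon$, whatever is returned otherwise.

\subsection{Absorbing the remainder}\label{sec:absorb}

Let $\varphi_H$ be the centered normal density with covariance $H$, and put $q_H(x)=x^\top H^{-1}x$. Let $F_j$ be the distribution function of $\chi^2_j$, with $F_j(\infty)=1$. For $b\in(0,\infty]$ the \emph{reservoir} $Q_{H,b}$ is the law with density
\[
\varphi_H(x)\,F_4(b-q_H(x))/F_{d+4}(b).
\]
It is Gaussian if $b=\infty$ and compactly supported otherwise.

We now show how a reservoir absorbs $\Lambda_{t,\xi'}$. Fix an integer $n\ge2B^2$ and $w>0$. Suppose we can draw a pair of positive random variables $(s,\beta)$ such that
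\begin{equation}\label{eq:pair}
s\le w,\qquad\beta s^2\le w^2,\qquad n\,\E[\beta G(s)]=t\int_{\xi'}^\infty G(J(u))\,\dd u\quad\text{for all measurable }G\ge0.
\end{equation}
For a vector $v$ and a smooth function $u$, put
\[
\Ac_vu(x)=\E\big[u(x-\zeta v)-u(x)+\zeta\,v\cdot\nabla u(x)\big].
\]
The weights of the new atoms will have the scalar density
\[
p_{s,\beta}=\varphi_{w^2}+\beta\Ac_s\varphi_{w^2}.
\]
Here $\Ac_s\varphi_{w^2}$ is explicit; in the Gaussian case it equals $\varphi_{w^2+s^2}-\varphi_{w^2}$. Lemma~\ref{lem:p} shows that $0\le p_{s,\beta}\le4\varphi_{4w^2}$, so $p_{s,\beta}$ can be sampled by rejection in four trials on average. Finally define
\begin{equation}\label{eq:ur}
u^b_\tau(x)=\e^{-n\tau}\varphi_H(x)F_4\big(b-2n\tau-q_H(x)\big),\qquad
r^b_\tau=n\beta\Ac_{sf}u^b_\tau-\partial_\tau u^b_\tau .
\end{equation}

\begin{algo}[Absorption]\label{alg}
The state is $\delta_y*Q_{H,b}*\Lambda_{tT,\xi'}$. Initially $H=9nw^2I$ and $T=1$.
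\begin{enumerate}
\item Draw $\tau$ exponential with rate $n$. If $\tau<T$, go to 2. Otherwise draw $x\sim\Nc(0,H)$. With probability $F_4(b-2nT-q_H(x))$, add $x$ to $y$, set $T=0$ and stop; else repeat 1.
\item Draw $(s,\beta)$, an atom $f$ and $W\sim p_{s,\beta}$. Put $H'=H-w^2ff^\top$, draw $Y\sim\Nc(0,H')$, and put $x=Wf+Y$. With probability $\omega=r^b_\tau(x)/r^\infty_\tau(x)$ go to 3; else go to 1.
\item Replace $T$ by $T-\tau$ and put $b'=b-2n\tau-(1+|W|/w)^2$. If $H'\succeq nw^2I$ and $b'\ge24n$, then with probability $F_4(b'-q_{H'}(Y))/\omega$ add $Wf$ to $y$, replace $(H,b)$ by $(H',b')$ and go to 1.
\item In all remaining cases add $x$ to $y$ and stop.
\end{enumerate}
On stopping, the state is $\delta_y*\Lambda_{tT,\xi'}$.
\end{algo}

When $b=\infty$, all three acceptance probabilities equal one.

\begin{prop}\label{prop:absorb}
Assume \eqref{eq:B} and \eqref{eq:pair}. Let $b=\infty$ initially or, in the positive case only, $b=250n$. Then Algorithm~\ref{alg} is well defined and its moves are valid. Step 1 is executed at most $2(n+1)$ times on average. The algorithm ends with $T=0$ with probability at least $1-4d\,\e^{-n/B^2}$.
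\end{prop}

\subsection{One round of the sampler}\label{sec:round}

A round starts from a state $\delta_y*\Lambda_{t,\xi}$ with $t>0$. It has parameters $n\ge2B^2$, $m\ge\max(n,t\xi)$ and $h>0$. Put
\[
\bar\xi=\xi+m/t,\qquad\bar J=J(\bar\xi),
\]
and suppose that $h^2\le m\bar J^2$. With $C_1=18C_0^2\max\{1,\alpha/(2-\alpha)\}$, put
\begin{equation}\label{eq:lambda}
\lambda=\big(C_1m\bar J^2/h^2\big)^{\alpha/(2-\alpha)},\qquad\xi'=\lambda\bar\xi,\qquad w^2=h^2/(9n).
\end{equation}
The round has three parts.
\begin{enumerate}
\item[(a)] Run the \FK{} algorithm on $(\xi,\xi']$, subtracting the mean.
\item[(b)] Try to split an independent summand with law $Q_{h^2I,b}$ from the result, as described in Section~\ref{sec:app}. If this fails, the round ends.
\item[(c)] Run Algorithm~\ref{alg}.
\end{enumerate}
The round \emph{succeeds} if it ends in a state $\delta_y$.

\begin{lemma}\label{lem:pair}
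Let $U$ have density $\pi(u)=(2/\alpha-1)\xi'^{\,2/\alpha-1}u^{-2/\alpha}$ on $(\xi',\infty)$. Then $s=J(U)$ and $\beta=t/(n\pi(U))$ satisfy \eqref{eq:pair}. Moreover $J(\xi')<\bar J/2$.
\end{lemma}

\begin{proof}
The integral identity is immediate. By \eqref{eq:S} and $\lambda\ge1$,
\[
J(\xi')^2\le C_0^2\bar J^2\lambda^{1-2/\alpha}\le h^2/(18m)\le\min(w^2,\bar J^2/18).
\]
Since $J(U)^2\le C_0^2\bar J^2(\bar\xi/U)^{2/\alpha}$ and $t\bar\xi\le2m$,
\[
\beta s^2\le\frac{\alpha}{2-\alpha}\,\frac{2m}{n}\,C_0^2\bar J^2\lambda^{1-2/\alpha}\le\frac{h^2}{9n}.\qedhere
\]
\end{proof}

We have $t\xi'\le2\lambda m$. Hence a round draws at most
\begin{equation}\label{eq:cost}
2\lambda m+2n+2
\end{equation}
atoms on average. If it fails, it leaves a state of the same form as before, with $t\xi\le2\lambda m$. The expected number of operations is at most a constant times $d^3$ times \eqref{eq:cost}. The first round starts from $t=\xi=1$, after the terms with $\xi_i\le1$ have been drawn.

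\section{Applications to Bayesian Nonparametrics}\label{sec:app}

From now on $C$ denotes constants that depend only on $\alpha$ and $C_0$.

\subsection{CRMs with Gaussian marks}

Given the sizes $J_i$ and the atoms $f_i$ drawn in part (a), their contribution is $\Nc(0,\Sigma)$ with $\Sigma=\sum_iJ_i^2f_if_i^\top$. If $\Sigma\succeq h^2I$, we add a draw from $\Nc(0,\Sigma-h^2I)$ to $y$ and keep the reservoir $Q_{h^2I,\infty}$. Otherwise we add a draw from $\Nc(0,\Sigma)$ and the round ends. This move is valid. In effect, a successful round adds to $y$ the vector
\[
\sum_jW_jf_j'+\Nc\Big(0,\ \sum_iJ_i^2f_if_i^\top-w^2\sum_jf_j'f_j'^\top\Big),
\]
where the $f_j'$ are the atoms drawn in Algorithm~\ref{alg}.

\begin{theorem}\label{thm:gauss}
In the Gaussian case, under \eqref{eq:S} and \eqref{eq:B}, there is an exact sampler for $X$ that uses no moments and has
\[
\E M\le CB^2\log(2d).
\]
Its expected number of operations is at most $d^3$ times this bound.
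\end{theorem}

\subsection{Positive CRMs}\label{sec:pos}

Here the reservoir comes from small fluctuations of the jump sizes. Fix an integer $k\ge n$ and $\delta\in(0,1/2]$. Put
\[
m=2k/\delta,\qquad\ell=\bar J/2,\qquad\eta=\delta\ell,\qquad\bar\rho=t\rho\,\mathbf 1_{(0,J(\xi)]}.
\]
By Lemma~\ref{lem:pair}, the jumps larger than $\ell$ in part (a) form a Poisson process with intensity $\bar\rho$ on $(\ell,\infty)$. For $j\ge1$, \emph{tag} a jump $V\in(j\ell,(j+1)\ell]$ with probability
\[
\frac{\bar\rho((j+1)\ell)}{\bar\rho(V)}\,\exp\Big\{-\frac{(V-(j+\frac12)\ell)^2}{2\eta^2}\Big\},
\]
and call $V-(j+\frac12)\ell$ its \emph{offset}. Choose $k$ of the tagged jumps uniformly at random. Let $\Gamma\in\R^k$ be their offsets and let $A$ be the $d\times k$ matrix of their atoms. The attempt fails if there are fewer than $k$ tagged jumps or if $AA^\top\not\succeq(k/4)I$.

Condition on everything drawn except $\Gamma$. The sum from part (a) is then a known vector plus $A\Gamma$. By the marking theorem for Poisson processes, $\Gamma$ is $\Nc(0,\eta^2I_k)$ conditioned on $\|\Gamma\|_\infty\le\ell/2$. There are two ways to proceed.

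\emph{Approximate splitting.} Take $b=\infty$ and $h^2=\eta^2k/8$. Replace $\Gamma$ by an unconditioned $\Nc(0,\eta^2I_k)$ vector, and split $A\Gamma$ as in the Gaussian case. This changes the target by at most $2k\,\e^{-1/(8\delta^2)}$ in total variation.

\emph{Exact splitting.} Take $b=250n$ and
\begin{equation}\label{eq:h}
h^2=\min\Big\{\frac{\eta^2k}{8},\ \frac{\ell^2k^2}{256B^2b}\Big\}.
\end{equation}
With $D=A^\top(AA^\top)^{-1}$, draw
\begin{equation}\label{eq:Y}
Y\sim\Nc\Big(\frac{h^2}{\eta^2}D^\top\Gamma,\ h^2I-\frac{h^4}{\eta^2}D^\top D\Big).
\end{equation}
If $\|\Gamma-DY\|_\infty\le\ell/4$, then with probability $F_4(b-|Y|^2/h^2)$ subtract $Y$ from the sum and keep the reservoir $Q_{h^2I,b}$. In all other cases the attempt fails.

\begin{prop}\label{prop:split}
Exact splitting is a valid move. The attempt fails with probability at most
\[
\e^{-k/4}+d\,\e^{-k/(16B^2)}+2k\,\e^{-1/(32\delta^2)}+\e^{-n}.
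\]
For approximate splitting the first two terms bound the probability of failure.
\end{prop}

\begin{theorem}\label{thm:pos}
Consider the positive case, so that $\rho$ is nonincreasing. Assume \eqref{eq:S} and \eqref{eq:B}, and let the sampler be given $\E f$.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1/2]$ there is an $\epsilon$-accurate sampler for $X$ with
\[
\E M\le CB^2\big(\log(B/\epsilon)\big)^{3/(2-\alpha)}.
\]
\item[(ii)] There is an exact sampler for $X$ with
\[
\E M\le CB^{4/(2-\min(\alpha,1))}(\log B)^{1+3/(2-\alpha)}.
\]
\end{enumerate}
In both cases the expected number of operations is at most $d^3$ times the stated bound.
\end{theorem}

Take the inverse-Gaussian CRM, for which $\alpha=1/2$, and $B^2=O(d)$. Then $O(d\log^2(d/\epsilon))$ atoms give error $\epsilon$, and $d^{4/3}$ atoms, up to logarithms, give an exact sample. For the gamma and beta CRMs, $d^{1+o(1)}$ atoms give an exact sample. For an asymmetric stable vector of any index, $d^2$ atoms suffice up to logarithms.

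\subsection{How much can moments help?}

The next result bounds from below the expected number of atoms for the worst law of $f$ satisfying \eqref{eq:B}. It puts no limit on computation.

\begin{theorem}\label{thm:lower}
Let $B^2\ge\max(d,4)$.
\begin{enumerate}
\item[(i)] Let $J(\xi)=\xi^{-1/\alpha}$, in either case, and fix $K\ge1$. There is $c>0$, depending only on $K$ and $\alpha$, such that every $c$-accurate sampler given all mixed moments of $f$ up to order $K$ has $\E M\ge cB^2$ in the worst case.
\item[(ii)] Let $J(\xi)=\e^{-\xi}$, in the Gaussian case, and let $d$ be large enough. Every $\frac14$-accurate sampler given all mixed moments of $f$ up to order three has $\E M\ge\frac1{30}B^2\log d$ in the worst case.
\item[(iii)] Let $J(\xi)=\xi^{-1/\alpha}$ with $\alpha<1$, in the positive case, and let $d$ be large enough. Every exact sampler for $\tilde\mu(f)$ that is given no moments has $\E M\ge c_\alpha d^{1+\alpha/2}$ in the worst case, with $c_\alpha>0$.
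\end{enumerate}
\end{theorem}

By (ii), the order in Theorem~\ref{thm:gauss} cannot be improved under its assumptions. By (i), Theorem~\ref{thm:pos}(i) is optimal in $B$ up to logarithms. In this sense the first moment already does the work of any fixed number of moments. By (iii), Theorem~\ref{thm:gauss} as stated is false for positive CRMs.

\begin{remark}
One gap remains. We do not know whether a positive power law CRM can be sampled exactly from a nearly linear number of atoms when $\E f$ is given. Theorem~\ref{thm:pos}(ii) is not claimed to be optimal.
\end{remark}

\subsection{Normalized measures, posteriors and practical use}

Total variation distance does not increase under measurable maps. The guarantees above therefore pass to every transformation of $\tilde\mu(f)$. In particular, suppose that the constant function lies in the span of the coordinates of $f$. Then Theorem~\ref{thm:pos} applies to the vector of means $\tilde\mu(f)/\tilde\mu(\X)$ of a normalized random measure with independent increments \citep{RLP03}. For an exact sample, the discrepancy between moments used by \citet{AP17} consists of Monte Carlo error alone, whenever those moments exist.

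The conditional posterior of a normalized CRM consists of fixed jumps and a CRM with L\'evy density $\e^{-uv}\rho(v)$ \citep{JLP09}. In the stable-beta Indian buffet process, $\rho(v)$ is multiplied by a power of $1-v$ \citep{TG09}. Both updates preserve monotonicity and the behaviour at the origin. So Theorem~\ref{thm:pos} covers the updated CRMs of Example~\ref{ex:pos}, with a value of $C_0$ that depends on the update.

The constants depend on the total mass parameter through $C_0$ and blow up as $\alpha\to2$. They are large, especially in the positive case. We have not optimized them or implemented the samplers. Exactness refers to real arithmetic.

\appendix

\section{Proof of Proposition~\ref{prop:absorb}}

We use the matrix Chernoff inequalities \citep[Theorem 1.1]{Tro12} in the following form. Let $S$ be a finite sum of independent positive semidefinite $d\times d$ matrices of norm at most $B^2$. Then
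\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pb(\lambda_{\min}(S)\le\mu/2)&\le d\,\e^{-\mu/(8B^2)}&&\text{if }\E S\succeq\mu I,\\
\Pb(\lambda_{\max}(S)\ge2\mu)&\le d\,\e^{-\mu/(3B^2)}&&\text{if }\E S\preceq\mu I.
\end{aligned}
\end{equation}
Write $F=F_{d+4}$. Since $n\ge\max(d,8)$, Markov's inequality for $\exp(\chi^2_{d+4}/4)$ gives
\begin{equation}\label{eq:chi}
1-F(24n)\le2^{(d+4)/2}\e^{-6n}\le\e^{-n}.
\end{equation}

\begin{lemma}\label{lem:p}
If $s\le w$ and $\beta s^2\le w^2$, then $p_{s,\beta}$ is a probability density and $p_{s,\beta}\le4\varphi_{4w^2}$.
\end{lemma}

\begin{proof}
By scaling take $w=1$. The function $\Ac_s\varphi_1$ integrates to zero. From $\varphi_1(x-v)/\varphi_1(x)=\e^{xv-v^2/2}\ge1+xv-v^2/2$ we get $\Ac_s\varphi_1\ge-s^2\varphi_1/2$. Hence $p_{s,\beta}\ge\varphi_1/2$.

For the upper bound, note that $\Ac_s\varphi_1(x)$ is $s^2/2$ times an average of values $\varphi_1''(z)$ with $|z-x|\le1$ in the positive case, by Taylor's formula. In the Gaussian case it is $s^2/2$ times an average of values $\varphi''_{\sigma^2}(x)$ with $1\le\sigma^2\le2$, by the heat equation. In the first case $x^2\le2z^2+2$, so
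\[
\varphi_1''(z)\le z^2\varphi_1(z)\le2\e^{1/4}z^2\e^{-z^2/4}\varphi_4(x)\le4\varphi_4(x).
\]
In the second, with $z=x/\sigma$, we have $\varphi_{\sigma^2}''(x)\le2z^2\e^{-z^2/4}\varphi_4(x)\le4\varphi_4(x)$. Thus $\beta\Ac_s\varphi_1\le2\varphi_4$. Also $\varphi_1\le2\varphi_4$.
\end{proof}

Whenever Step 1 is executed, we have $H\succeq nw^2I$ and $b\ge24n$. Hence $w^2q_H(f)\le B^2/n\le1/2$ for every possible atom, and $H'$ is positive definite.

\medskip\noindent\emph{The ratio $\omega$ lies in $[0,1]$.}
Put $g_b(z)=\e^{-z/2}F_4(b-z)$, so that
\[
u^b_\tau(x)=\varphi_H(0)\,g_b(q_H(x)+2n\tau).
\]
Since $F_4(x)=1-\e^{-x/2}(1+x/2)$ for $x\ge0$, we have
\[
g_b'(z)=-\tfrac12\big(\e^{-z/2}-\e^{-b/2}\big)_+ .
\]
So both $g_b$ and $g_\infty-g_b$ are convex and nonincreasing. For a differentiable $g$ write $\Delta_g(z',z)=g(z')-g(z)-g'(z)(z'-z)$. Put
\[
z=q_H(x)+2n\tau,\qquad z_\zeta=q_H(x-\zeta sf)+2n\tau .
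\]
Then $z_\zeta-z=-2\zeta s\,f^\top H^{-1}x+\zeta^2s^2q_H(f)$ and $\E\zeta^2=1$. Substituting in \eqref{eq:ur},
\begin{equation}\label{eq:r}
r^b_\tau(x)=n\varphi_H(0)\Big\{\beta\,\E_\zeta\Delta_{g_b}(z_\zeta,z)-g_b'(z)\big(2-\beta s^2q_H(f)\big)\Big\}.
\end{equation}
We have $\beta s^2q_H(f)\le1/2$. The right side of \eqref{eq:r} is linear in $g_b$, and it is nonnegative when $g_b$ is replaced by any convex nonincreasing function. Therefore $0\le r^b_\tau\le r^\infty_\tau$, and $r^\infty_\tau>0$.

\medskip\noindent\emph{The probability in Step 3 is at most one.}
This is clear if $b=\infty$. Otherwise $\zeta=1$, and we may assume $q_{H'}(Y)<b'$. By the Cauchy--Schwarz inequality, for all $\theta\in\R^d$ and $v\in\R$,
\[
(\theta\cdot(Y+vf))^2\le\big(q_{H'}(Y)+v^2/w^2\big)\,\theta^\top H\theta .
\]
Thus $q_H(Y+vf)\le q_{H'}(Y)+v^2/w^2$. Taking $v=W$ and $v=W-s$ gives
\[
\max(z,z_1)\le q_{H'}(Y)+b-b'<b .
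\]
On $[0,b]$ the function $g_\infty-g_b$ is affine with slope $-\e^{-b/2}/2$, so its $\Delta$ term in \eqref{eq:r} vanishes. Dropping the $\Delta$ term from $r^\infty_\tau$, we obtain $1-\omega\le\e^{-(b-z)/2}$. Hence
\[
\omega\ge F_4(b-z)\ge F_4(b'-q_{H'}(Y)).
\]

\medskip\noindent\emph{The moves are valid.}
Let $\bar r_\tau$ be the expectation of $r^b_\tau$ over $(s,\beta,f)$. The function $u^b_\tau$ is either Gaussian, or compactly supported with Lipschitz gradient. So $\|\beta\Ac_{sf}u^b_\tau\|_1\le\frac12w^2B^2\int\|\nabla^2u^b_\tau\|$, and Fubini's theorem applies. By \eqref{eq:exponent} and \eqref{eq:pair}, the Fourier transform of $\bar r_\tau$ is $\Psi\hat u^b_\tau-\partial_\tau\hat u^b_\tau$, where $\Psi=\Psi_{t,\xi'}$. Integrating the derivative of $\hat u^b_\tau\,\e^{(T-\tau)\Psi}$ over $\tau\in[0,T]$ yields the Duhamel identity
\begin{equation}\label{eq:duhamel}
F(b)\,Q_{H,b}*\Lambda_{tT,\xi'}=u^b_T+\int_0^T\bar r_\tau*\Lambda_{t(T-\tau),\xi'}\,\dd\tau .
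\end{equation}
Next, $\varphi_H(x-vf)=\int\varphi_{w^2}(W-v)\varphi_{H'}(x-Wf)\,\dd W$ for every $v\in\R$. It follows that
\[
r^\infty_\tau(x)=n\e^{-n\tau}(\varphi_H+\beta\Ac_{sf}\varphi_H)(x)=n\e^{-n\tau}\int p_{s,\beta}(W)\varphi_{H'}(x-Wf)\,\dd W .
\]
Given $(s,\beta,f)$, this is the density of the pair $(\tau,x)$ proposed in Step 2. So one pass through Steps 1--2 accepts a pair with $\tau<T$ with sub-probability density $\bar r_\tau(x)$. It accepts an $x$ in Step 1 with density $u^b_T(x)$. By \eqref{eq:duhamel} the total acceptance probability is $F(b)$, and moving to $\delta_{y+x}*\Lambda_{t(T-\tau)_+,\xi'}$ at the first acceptance is valid.

Now consider the event that the reservoir is kept in Step 3. On this event, the law of $(\tau,s,\beta,f,W,Y)$ has density
\begin{equation}\label{eq:keep}
\mathbf 1\{\tau<T,\ H'\succeq nw^2I,\ b'\ge24n\}\,F_4(b'-q_{H'}(Y))/F(b)
\end{equation}
with respect to the proposal law. Given the event and $(\tau,s,\beta,f,W)$, the vector $Y$ therefore has law $Q_{H',b'}$. Replacing $\delta_Y$ by $Q_{H',b'}$ on this event preserves validity.

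\medskip\noindent\emph{Cost and probability of success.}
Let $b_0$ be the initial value of $b$. Let $(\tau_i,s_i,\beta_i,f_i,W_i)$ be i.i.d.\ from the proposal law, which does not depend on $(H,b,T)$. The number $\nu=\max\{j:\tau_1+\cdots+\tau_j<1\}$ is Poisson with mean $n$. Integrating $Y$ out of \eqref{eq:keep} leaves the factor $F(b')/F(b)\le1$. So the reservoir is kept at least $j$ times with probability at most $\Pb(\nu\ge j)$. Each state needs $1/F(b)\le2$ passes on average, by \eqref{eq:chi}. This gives the bound $2(n+1)$.

The factors $F(b')/F(b)$ telescope, and the probability of stopping in Step 1 from $(H,b,T)$ is $\e^{-nT}F(b-2nT)/F(b)$. Put $S=\sum_{i\le\nu}(1+|W_i|/w)^2$, and let $\mathcal E$ be the event that $S\le224n$ and $\sum_{i\le\nu}f_if_i^\top\preceq8nI$. On $\mathcal E$ both conditions in Step 3 hold at each of the first $\nu$ proposals. Hence the algorithm ends with $T=0$ with probability at least
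\[
\E\big[\mathbf 1_{\mathcal E}F(b_0-2n-S)\big]/F(b_0)\ge\Pb(\mathcal E)F(24n).
\]
By Lemma~\ref{lem:p}, with $Z$ standard normal,
\[
\E\e^{(1+|W_1|/w)^2/32}\le4\,\E\e^{(2+8Z^2)/32}=4\sqrt2\,\e^{1/16}<7 .
\]
So $\E\e^{S/32}\le\e^{6n}$ and $\Pb(S>224n)\le\e^{-n}$. Also $\Pb(\nu>2n)\le\e^{-n/3}$. By \eqref{eq:chernoff} with $\mu=4n$, we have $\sum_{i\le2n}f_if_i^\top\preceq8nI$ except with probability at most $d\,\e^{-n/B^2}$. Together with \eqref{eq:chi} and $B^2\ge4$, the probability of failure is at most $(d+3)\e^{-n/B^2}$. \qed

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
In each round take $n=m$ an even integer and $h^2=m\bar J^2/8$. Then $\lambda=(8C_1)^{\alpha/(2-\alpha)}$ is a constant. The number of points in $(\xi,\bar\xi]$ is Poisson with mean $m$, so it is at least $m/2$ except with probability at most $\e^{-m/8}$. Their jump sizes are at least $\bar J$. Apply \eqref{eq:chernoff} with $\mu=m/4$ to $m/2$ of their atoms. This shows that $\Sigma\succeq h^2I$ except with a further probability of at most $d\,\e^{-m/(32B^2)}$. By Proposition~\ref{prop:absorb}, the round fails with probability at most $6d\,\e^{-m/(32B^2)}$.

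Let $L=\lceil2\lambda\rceil$ and use $m=L^jm_0$ in round $j=0,1,\ldots$ The condition $m\ge t\xi$ then holds in every round. Choose $m_0$ even and of order $B^2\log(2d)$, large enough that $m_0\ge2B^2$ and that each round fails with probability at most $1/(2L)$. The sampler stops almost surely, and hence is exact. By \eqref{eq:cost},
\[
\E M\le1+\sum_{j\ge0}(2L)^{-j}(2\lambda+3)L^jm_0\le CB^2\log(2d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Since $\bar\rho$ is nonincreasing and $\eta\le\ell/2$, the number of tagged jumps is Poisson with mean
\[
\sum_{j\ge1}\bar\rho((j+1)\ell)\int_{-\ell/2}^{\ell/2}\e^{-v^2/(2\eta^2)}\dd v\ \ge\ \delta\sum_{j\ge1}\ell\,\bar\rho((j+1)\ell)\ \ge\ \delta\int_{2\ell}^\infty\bar\rho=\delta m=2k .
\]
It is less than $k$ with probability at most $\e^{-k/4}$. The columns of $A$ are independent copies of $f$, so \eqref{eq:chernoff} with $\mu=k/2$ gives the second term.

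Now condition on everything except $\Gamma$, and suppose $AA^\top\succeq(k/4)I$. Then $AD=I$ and $h^2DD^\top\preceq(4h^2/k)I_k\preceq(\eta^2/2)I_k$. Under an auxiliary law $\Pb_0$, let
\[
Y\sim\Nc(0,h^2I),\qquad\Gamma'\sim\Nc(0,\eta^2I_k-h^2DD^\top)
\]
be independent, and put $\Gamma=\Gamma'+DY$. Then $\Gamma\sim\Nc(0,\eta^2I_k)$, and \eqref{eq:Y} is the conditional law of $Y$ given $\Gamma$. So the pair $(\Gamma,Y)$ produced by the algorithm has law $\Pb_0$ conditioned on $\mathcal C=\{\|\Gamma\|_\infty\le\ell/2\}$.

If $F_4(b-|Y|^2/h^2)>0$, then $|Y|\le h\sqrt b$. By \eqref{eq:h},
\[
\|DY\|_\infty\le B\,(4/k)\,h\sqrt b\le\ell/4 .
\]
If also $\|\Gamma'\|_\infty\le\ell/4$, then $\mathcal C$ holds automatically. Therefore, on the event that the reservoir is kept, the law of $(\Gamma',Y)$ has density
\[
\mathbf 1\{\|\Gamma'\|_\infty\le\ell/4\}\,F_4(b-|Y|^2/h^2)/\Pb_0(\mathcal C)
\]
with respect to $\Pb_0$. This is a product. Given that event and $\Gamma'$, the vector $Y$ thus has law $Q_{h^2I,b}$. Since $A\Gamma=A\Gamma'+Y$, the move is valid.

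The reservoir is kept with conditional probability at least $\Pb_0(\|\Gamma'\|_\infty\le\ell/4)F_{d+4}(b)$. Each coordinate of $\Gamma'$ has variance at most $\eta^2$. A union bound and \eqref{eq:chi} give the last two terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i) Run a single round with approximate splitting, and return the current $y$ if it fails. Take
\[
k=n=\lceil C_2B^2\log(B/\epsilon)\rceil,\qquad\delta^{-2}=8\log(4n/\epsilon).
\]
The target is changed by at most $\epsilon/2$. By Propositions~\ref{prop:absorb} and~\ref{prop:split}, the round fails with probability at most $6d\,\e^{-n/(16B^2)}$. Since $d\le2B^2$, this is at most $\epsilon/2$ for a large absolute constant $C_2$. So the sampler is $\epsilon$-accurate. We have $m\bar J^2/h^2=64\delta^{-3}$, and by \eqref{eq:lambda} the cost \eqref{eq:cost} is at most
\[
Cn\,\delta^{-1-3\alpha/(2-\alpha)}\le CB^2\big(\log(B/\epsilon)\big)^{1+(1+\alpha)/(2-\alpha)} .
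\]
The last exponent equals $3/(2-\alpha)$.

(ii) Use exact splitting. In a round with parameter $n$, take $\delta^{-2}=416\log n$. Take $k=n$ if $\alpha\le1$, and $k=n^2$ if $\alpha>1$. By \eqref{eq:h},
\[
m\bar J^2/h^2\le C\max\big\{\delta^{-3},\ B^2n/(\delta k)\big\}.
\]
This is at most $CB^2\delta^{-3}$ if $k=n$, and at most $C\delta^{-3}$ if $k=n^2$. So \eqref{eq:cost} is at most
\begin{equation}\label{eq:cost2}
C(\log n)^{(1+\alpha)/(2-\alpha)}\times
\begin{cases}
nB^{2\alpha/(2-\alpha)}&\text{if }\alpha\le1,\\
n^2&\text{if }\alpha>1.
\end{cases}
\end{equation}
By Propositions~\ref{prop:absorb} and~\ref{prop:split}, the round fails with probability at most $2n^{-11}+7d\,\e^{-n/(16B^2)}$.

Let $n_0=\lceil C_3B^2\log B\rceil$, with $C_3$ large in terms of $\alpha$ and $C_0$. Then, for all $n\ge n_0$, the probability of failure is at most $n^{-10}$ and \eqref{eq:cost2} is at most $n^3$. Use $n_{j+1}=n_j^3$ in successive rounds. After round $j$ we have $t\xi\le n_j^3=n_{j+1}$, so the condition $m\ge\max(n,t\xi)$ holds in round $j+1$. The sampler stops almost surely, and hence is exact. The rounds after the first draw at most $\sum_jn_j^{-10}n_{j+1}^3=\sum_jn_j^{-1}\le1$ atoms on average. The result follows from \eqref{eq:cost2} with $n=n_0$.
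\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:FK}]
Divide all coordinates by $d^{1/2-1/\alpha}$. Those of $\tilde\mu(f)$ become i.i.d.\ copies of $S=\sum_i\xi_i^{-1/\alpha}$. Put $M'=\max(10M,d)$ and $u=M'/d\ge1$. With probability at least $0.9$ we have $\xi_M\le M'$. The truncated vector is then dominated coordinatewise by the sum over $\xi_i\le M'$, whose rescaled coordinates are i.i.d.\ copies of $S'=\sum_{\xi_i\le u}\xi_i^{-1/\alpha}$. By Campbell's formula,
\[
\Delta:=\E\e^{-S'}-\E\e^{-S}=\E\e^{-S}\Big(\exp\int_u^\infty\big(1-\e^{-x^{-1/\alpha}}\big)\dd x-1\Big)\ge c_\alpha u^{1-1/\alpha}.
\]
Consider the test that compares $d^{-1}\sum_j\e^{-x_j}$ with $\E\e^{-S}+\Delta/2$. If $\Delta\ge4/\sqrt d$, Chebyshev's inequality shows that the total variation distance is at least $0.9-2/16>1/2$. Hence $\Delta<4/\sqrt d$, which gives $u\ge c_\alpha'd^{\alpha/(2-2\alpha)}$. For large $d$ this forces $M'=10M$, and the claim follows.
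\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P_0$ and $P_1$ be two laws of $f$ that share the moments given to the sampler and are within total variation distance $p$. Run the sampler under both, with the same internal randomness and with optimally coupled atoms. Whether the $i$th atom is requested is decided before it is drawn. So the outputs differ with probability at most
\begin{equation}\label{eq:couple}
p\sum_{i\ge1}\Pb_{P_0}(M\ge i)=p\,\E_{P_0}M .
\end{equation}

(i) We may assume $K\ge2$. Let $R_0$ have density proportional to $x^2+1/10$ on $[-1,1]$, so that $\E R_0^2=7/13$. Let $\phi$ be the component of $|x|^\alpha$ orthogonal in $L^2[-1,1]$ to the polynomials of degree at most $K$. It is even, continuous and nonzero. Adding a small multiple of $\phi$ to the density of $R_0$ gives a symmetric variable $R_1$ with the same first $K$ moments and with $\E|R_1|^\alpha\ne\E|R_0|^\alpha$.

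Under $P_0$, let $f=BR_0e_j$ with probability $B^{-2}$ for each $j\le d$, and $f=0$ otherwise. Under $P_1$, replace $R_0$ by $R_1$ for $j=1$. Both laws satisfy \eqref{eq:B}, their moments agree up to order $K$, and we may take $p=B^{-2}$. Under $P_i$ the first coordinate of $X$ is symmetric $\alpha$-stable, with scale proportional to $(\E|R_i|^\alpha)^{1/\alpha}$. The distance between these two scalar laws is a positive number $3c$ that depends only on $K$ and $\alpha$. For a $c$-accurate sampler, \eqref{eq:couple} gives $\E_{P_0}M\ge cB^2$.

(ii) Under $P_0$, let $f$ take each value $\pm Be_j$ with probability $1/(2B^2)$, and $f=0$ otherwise. Let $P'$ be uniform on $\{-1,1\}^d$. Put
\[
u=\tfrac12B^2\log d,\qquad p=6/u,\qquad P_1=(1-p)P_0+pP'.
\]
Both $P_0$ and $P_1$ satisfy \eqref{eq:B}, and their moments agree up to order three. Let $\mathcal E=\{\min_j|X_j|\le\e^{-u}\}$.

Under $P_0$ the coordinates of $X$ are independent. Coordinate $j$ receives no term with $\xi_i\le u$ with probability $\e^{-u/B^2}=d^{-1/2}$. Given this, $\E|X_j|\le\e^{-u}/B\le\e^{-u}/2$. By Markov's inequality, $\Pb_{P_0}(\mathcal E)\ge1-\e^{-\sqrt d/2}$.

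Under $P_1$, with probability $1-\e^{-3}$, some term with $\xi_i\le u/2$ has its atom drawn from $P'$. Condition on everything except the mark of the first such term. Each $X_j$ is then normal with standard deviation at least $\e^{-u/2}$. Hence $\Pb_{P_1}(\mathcal E)\le\e^{-3}+d\,\e^{-u/2}$.

For large $d$ the two targets are therefore at distance at least $0.9$. By \eqref{eq:couple}, $\E_{P_0}M\ge0.4/p=\frac1{30}B^2\log d$.

(iii) Let $P_0$ be uniform on $\{\pm\sqrt d\,e_j:j\le d\}$. We may assume that $\bar M=\E_{P_0}M$ is finite. Put $p=1/(2\bar M+2d)$. For $\sigma\in\{-1,1\}^d$, let $O_\sigma$ be the open orthant containing $\sigma$, and let
\[
P_\sigma=(1-p)P_0+p\,\delta_{-\sigma}.\]
All these laws satisfy \eqref{eq:B}. Under $P_\sigma$, the first $\lfloor2\bar M\rfloor$ atoms all come from the component $P_0$ with probability at least $(1-p)^{1/p}\ge1/4$. The sampler is exact and is given no moments, so
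\[
\Pb_{P_\sigma}(\tilde\mu(f)\in O_\sigma)\ge\tfrac14\,\Pb_{P_0}(\text{output}\in O_\sigma,\ M\le2\bar M).
\]
By Markov's inequality, the right sides sum over $\sigma$ to at least $1/8$.

Under $P_\sigma$ we can write
\[
\tilde\mu(f)=\sqrt d\,\big((1-p)/d\big)^{1/\alpha}V-p^{1/\alpha}S\sigma .
\]
Here $S$ is positive stable, the coordinates $V_j$ are i.i.d.\ symmetric stable, and $S$ and $V$ are independent. Their laws depend only on $\alpha$. By symmetry, summing the left sides over $\sigma$ gives
\[
\Pb\Big(d\min_j|V_j|>\big(p\,d^{1+\alpha/2}\big)^{1/\alpha}S\Big)\ge\frac18 .
\]
The density of $V_1$ is continuous and positive at zero, so $d\min_j|V_j|$ is tight as $d\to\infty$. Since $S>0$ almost surely, $p\,d^{1+\alpha/2}$ is bounded by a constant depending only on $\alpha$. Thus $\bar M+d\ge c_\alpha d^{1+\alpha/2}$, which proves the claim for large $d$.
\end{proof}

\end{document}
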